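# THE EXACT COST OF ADAPTING TO NONINTEGER HÖLDER SMOOTHNESS IN WHITE NOISE, FROM POINTWISE TO INTEGRATED LOSS

Claude

*Autonomous unpublished manuscript*

A periodic function is observed in Gaussian white noise. The loss is $\int|\delta-f|^p\,d\mu$, where $1\le p<\infty$ and $\mu$ is any probability measure, possibly depending on the sample size. If an estimator attains the minimax rate over one Hölder class, then its maximum risk over each rougher class is asymptotically at least the larger of the minimax risk and a detection radius. We construct one estimator which is asymptotically minimax over the first class and attains this bound, with constant one, over all rougher classes of noninteger smoothness. At integer smoothness the upper bound holds with the detection radius multiplied by a constant. An explicit index of concentration of $\mu$ determines the order of the cost of adaptation.

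*Key words and phrases.* Adaptive estimation, superefficiency, constrained risk, exact asymptotics, minimax detection, white noise model.

## 1. Introduction

Whether unknown smoothness makes a function harder to estimate depends on the loss. Under integrated squared error it costs nothing, even in the constant. Efromovich and Pinsker (1984) showed this for Sobolev classes and Zhang (2005) for Besov bodies. At a point it costs a logarithmic factor, as Lepskii (1990) discovered.

Brown and Low (1996) explained the pointwise cost by superefficiency. An estimator adapted to a smooth class converges too fast at one function of a rough class, and their constrained risk inequality then forces a large risk at another. This argument ignores all but one function of the smooth class, and it ignores every other class in the scale. One would like to know whether anything is lost in this way, and which property of the loss decides whether there is a cost.

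Answers are known in special cases. For estimation at a point, exact adaptive constants were found by Lepski and Spokoiny (1997) for Hölder smoothness at most two, and by Tsybakov (1998) for Sobolev classes. Klemelä and Tsybakov (2001) treated more general scales under conditions on the associated optimal recovery problems. Cai and Low (2005b) found the order of the cost for linear functionals over convex classes. Closest to our setting, Cai and Low (2005a) found adaptive rates for squared error averaged over a shrinking interval.

In this paper we treat periodic Hölder classes in white noise under every loss $\int|\delta-f|^p\,d\mu$, $1\le p<\infty$. Risk is the $p$th root of expected loss. Suppose that an estimator must attain the minimax rate over a class of smoothness $\beta^*$. For a rougher class, let $r_n$ be the minimax risk. Let $\rho_n$ be the size, in $L_p(\mu)$, above which members of that class can be distinguished from zero at a level fixed by the two rates. We show that for noninteger smoothness the best possible maximum risk is

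$$(1+o(1))\max\{r_n,\rho_n\}. \tag{1.1}$$

A single estimator attains (1.1) over all these classes and is asymptotically minimax over the smooth class. The lower bound uses only superefficiency at the zero function. Thus the reduction of Brown and Low loses nothing here: adapting to the whole scale costs exactly as much as being superefficient at one function.

The quantities in (1.1) concern a known class, and in general we have no closed form for them. We compare them by means of an explicit index $v_n$ of the concentration of $\mu$. If $v_n$ is below a positive constant, then (1.1) is the minimax risk, as in the theorem of Efromovich and Pinsker. If $v_n\to\infty$, it is given exactly by a two point bound. In between, it can exceed both of these. At integer smoothness our upper bound has a constant multiple of $\rho_n$ in place of $\rho_n$. It still gives the right order, and it is exact when $v_n$ is small.

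Section 2 contains an inequality for tests and Section 3 the lower bound. Section 4 shows how to estimate the loss of an arbitrary estimator. This is needed because the general aggregation method of Goldenshluger (2009) has leading constant three when $p\ne2$. Section 5 constructs the adaptive estimator and Section 6 gives applications.

## 2. An inequality for tests

Let $\mathbb T=\mathbb R/\mathbb Z$ and let $W$ be Brownian motion. We call

$$dY=f(x)\,dx+n^{-1/2}\,dW,\qquad x\in\mathbb T, \tag{2.1}$$

an observation of size $n$ with drift $f$. By adding auxiliary noise, $Y$ can be split into independent observations with drift $f$ whose sizes sum to $n$; see Nemirovski (2000). Also, if $c\ge1$ and $W'$ is an independent Brownian motion, then

$$Y^{[c]}=Y/c+(1-c^{-2})^{1/2}n^{-1/2}W'$$

has size $n$ and drift $f/c$. Our losses are convex, so auxiliary randomness in an estimator can be averaged out at the end.

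Throughout, $0<\eta\le1/2$ and $\lambda=1+\eta$. A test is a function $\varphi(Y)$ with values in $[0,1]$. The following lemma shows that at small levels a slight increase in the signal improves both errors of any test.

**LEMMA 1.** *Let $\varphi$ be a test and $Q=E(\varphi(Y^{[\lambda]})\mid Y)$. For every $f$ and $\tau>0$,*

$$P_{\lambda f}(Q<\tau)\le\tau^\eta(E_f\varphi)^{-2}. \tag{2.2}$$

*If $E_0\varphi\le\alpha<1$, then the test $\varphi'=1\{Q\ge\alpha^{\eta/10}\}$ satisfies*

$$E_0\varphi'\le\alpha^{1+\eta/2},\qquad E_{\lambda f}(1-\varphi')\le\alpha^{\eta^2/10}(E_f\varphi)^{-2}. \tag{2.3}$$

**PROOF.** For $\psi\ge0$ and $0<a<1$ let $T_a\psi(W)=E(\psi(aW+(1-a^2)^{1/2}W')\mid W)$. With norms taken under Wiener measure, the inequalities of Nelson (1973) and Borell (1982) state that

$$\|T_a\psi\|_{1+a^{-2}}\le\|\psi\|_2,\qquad \|T_a\psi\|_v\ge\|\psi\|_u\quad\text{if } v<u<1,\ \ a^2\le\frac{1-u}{1-v}.$$

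Under drift $\lambda f$ we have $Q=T_{1/\lambda}\psi$, where $\psi(W)$ is $\varphi$ evaluated at (2.1). Take $v=-\eta$ and $u=\eta/\lambda$. Since $\psi^u\ge\psi$, we get $E_{\lambda f}Q^{-\eta}\le(E_f\varphi)^{-\lambda}$. Markov's inequality gives (2.2) and the second part of (2.3).

Next, $q=1+\lambda^2$ lies in $[2+2\eta,5]$, and $E_0Q^q\le\alpha^{q/2}\le\alpha^{1+\eta}$. Markov's inequality gives the first part of (2.3). □

## 3. Superefficiency in the white noise model

For $\beta>0$ write $\beta=m+\gamma$, with $m$ an integer and $0<\gamma\le1$. Let

$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\gamma},\qquad \mathscr F(\beta,M)=\{f:\|f\|_\infty\le M,\ [f]_\beta\le M\}.$$

These classes decrease as $\beta$ increases, because distances on $\mathbb T$ are less than one and each derivative of a periodic function has a zero.

Fix $1\le p<\infty$. Let $\mu=\mu_n$ be any probability measure on $\mathbb T$ and put

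$$\|g\|=\Big(\int|g|^p\,d\mu\Big)^{1/p},\qquad R(f,\delta)=(E_f\|\delta-f\|^p)^{1/p},\qquad R(\mathscr F,\delta)=\sup_{f\in\mathscr F}R(f,\delta).$$

From now on $\|\cdot\|_2$ refers to Lebesgue measure, and $L=\ln n$.

Fix a smooth class $\mathscr F^*=\mathscr F(\beta^*,M^*)$. For $\beta<\beta^*$ set

$$\kappa(\beta)=\frac{\beta}{2\beta+1},\qquad \alpha_n(\beta)=n^{-p(\kappa(\beta^*)-\kappa(\beta))}.$$

The minimax risk, the detection radius and the two point bound of $\mathscr F=\mathscr F(\beta,M)$ are

$$r_n(\beta,M)=\inf_\delta R(\mathscr F,\delta),$$

$$\rho_n(\beta,M)=\inf\{\rho:\text{ some test has }E_0\varphi\le\alpha_n(\beta)\text{ and }E_f\varphi\ge\tfrac12\text{ for all }f\in\mathscr F,\ \|f\|\ge\rho\},$$

$$b_n(\beta,M)=\sup\{\|f\|:f\in\mathscr F,\ n\|f\|_2^2\le2\ln(1/\alpha_n(\beta))\}.$$

Both $r_n$ and $\rho_n$ are nonincreasing in $\beta$ and nondecreasing in $M$. Passing from $Y$ to $Y^{[c]}$ shows that

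$$r_n(\beta,cM)\le c\,r_n(\beta,M),\qquad\rho_n(\beta,cM)\le c\,\rho_n(\beta,M),\qquad c\ge1. \tag{3.1}$$

Let $B>1$ be an upper bound for $\beta^*$, $M^*$, $1/\beta$, $1/(\beta^*-\beta)$, $M$ and $1/M$. Below, $c$ and $C$ denote positive constants depending only on $p$, $\beta^*$ and $B$. A subscript indicates further dependence. All $o(1)$ terms are uniform in $\mu$ and in parameters within these bounds.

By the Neyman–Pearson lemma, a test of level $\alpha$ has power below $1/2$ if $\sqrt n\|f\|_2<\Phi^{-1}(1-\alpha)$. Since $\Phi^{-1}(1-\alpha)\sim(2\ln(1/\alpha))^{1/2}$ and $\mathscr F$ is star shaped,

$$\rho_n\ge(1-o(1))\,b_n. \tag{3.2}$$

Define

$$j(\beta)=\Big\lceil\frac{\log_2n}{2\beta+1}\Big\rceil,\qquad h=h_\beta=2^{-j(\beta)},\qquad s=s_\beta=h^\beta.$$

Then $c\le nh^{2\beta+1}\le1$ and $s\asymp n^{-\kappa(\beta)}$. Dyadic intervals are half open, and those of length $h$ are called *cells*.

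Let $\hat f_l$ be the usual unbiased estimator of the $L_2$ projection of $f$ on piecewise polynomials of degree at most $B$ over the dyadic intervals of length $2^{-l}$. On such an interval $I$, for $f\in\mathscr F(\beta,B)$,

$$\sup_I|\hat f_l-f|\le C|I|^\beta+C|\xi_I|\,(n|I|)^{-1/2}. \tag{3.3}$$

The first term bounds the bias. The vector $\xi_I$ is standard normal, has bounded dimension and depends only on the noise in $I$.

For every $\mu$ and all large $n$,

$$cs\le r_n\le Cs, \tag{3.4}$$

and the same holds for $\mathscr F^*$. The upper bound follows from (3.3). For the lower bound, select every fourth cell in such a way that the selected cells have total mass at least $1/4$. On each selected cell put a smooth bump equal to $\pm cs$ there and supported in the cell and its two neighbors. For small $c$ all choices of signs give members of $\mathscr F$. Changing one sign moves $\sqrt nf$ a bounded distance in $L_2$. Under independent random signs, a selected cell $I$ therefore contributes at least a constant times $s^p\mu(I)$ to the Bayes expected loss.

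**THEOREM 1.** *Let $\mu_n$ be arbitrary probability measures. If*

$$R(0,\delta_n)\le n^{-\kappa(\beta^*)+o(1)}, \tag{3.5}$$

*then for every $0<\beta<\beta^*$ and $M>0$,*

$$\liminf_{n\to\infty}\frac{R(\mathscr F(\beta,M),\delta_n)}{\max\{r_n(\beta,M),\rho_n(\beta,M)\}}\ge1.$$

**PROOF.** Let $x=R(\mathscr F,\delta_n)$, which we may assume finite. Then $x\ge r_n\ge cs$. Put $\varphi=1\{\|\delta_n\|>\eta x\}$. By (3.5), for large $n$,

$$E_0\varphi\le\alpha_n(\beta)\,n^{o(1)}\le\alpha_n(\beta)^{1/(1+\eta/2)}.$$

If $f\in\mathscr F$ and $\|f\|\ge(1+2\eta)x$, then

$$E_f(1-\varphi)\le P_f(\|\delta_n-f\|\ge\lambda x)\le\lambda^{-p}.$$

Lemma 1 gives a test of level $\alpha_n(\beta)$ whose power at $\lambda f$ tends to one uniformly over such $f$. Every $g\in\mathscr F$ with $\|g\|\ge\lambda(1+2\eta)x$ has this form. Hence $\rho_n\le\lambda(1+2\eta)x$ for large $n$, and $\eta$ is arbitrary. □

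Any estimator which attains the minimax rate over $\mathscr F^*$, even up to logarithmic factors, satisfies (3.5).

## 4. Estimation of the loss

For a dyadic interval $I$ with $|I|\ge h$ put

$$e(I)=(|I|/h)^{2\beta+1},\qquad w(I)=\mu(I)\,(|I|/h)^{\beta p}.$$

These are the normalized energy and loss of a Hölder bump on $I$. For $u\ge1$ define

$$V(u)=\max\Big\{\sum_{I\in\mathscr I}w(I):\ \mathscr I\text{ a disjoint family},\ \sum_{I\in\mathscr I}e(I)\le u\Big\},\qquad v_n=V(pL)^{1/p}. \tag{4.1}$$

In Lemmas 2–4, $\mu$ may be any measure of mass at most one. Let $p^*=\max(1,p/2)$.

**LEMMA 2.**

(a) *$V(u)\le u^{p\kappa(\beta)}$ and $V(u)\le u^{p^*}\max_{|I|=h}\mu(I)$.*

(b) *If $1\le u=o(L)$, then $V(u)=o(V(pL))$.*

(c) *$s\,v_n\le Cb_n$.*

**PROOF.** We have $w(I)=\mu(I)e(I)^{p\kappa(\beta)}$. Also $I$ contains $|I|/h$ cells and $(|I|/h)^{1+\beta p}\le e(I)^{p^*}$. This gives (a).

For (b), replace each interval of an optimal family by its ancestor $i$ generations back, and keep the maximal ancestors. This shows that $V(2^{i(2\beta+1)}u)\ge2^{i\beta p}V(u)$ whenever $2^{i(2\beta+1)}u\le n$. Take the largest $i$ with $2^{i(2\beta+1)}u\le pL$.

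For (c), let $\mathscr I$ attain $V(pL)$ and set $d(x)=\max_{I\in\mathscr I}(|I|-\operatorname{dist}(x,I))_+$. Then $d$ is 1-Lipschitz, $d\ge|I|$ on $I$, and

$$\int d^{2\beta}\le3\sum_{I\in\mathscr I}|I|^{2\beta+1}\le3pL/n.$$

For $0\le l\le j(\beta)$ choose a smooth $\chi_l$ with values in $[0,1]$ which equals one on $\{2^{-l-1}<d\le2^{-l}\}$, vanishes at distance $2^{-l-2}$ or more from this set, and has $\|\chi_l^{(k)}\|_\infty\le C2^{lk}$ for $k\le m+1$. On its support $2^{-l-2}\le d\le2^{-l+1}$, so each point lies in at most four supports. Therefore $g=\sum_l2^{-l\beta}\chi_l$ satisfies $[g]_\beta\le C$, $0\le g\le Cd^\beta$, and $g\ge|I|^\beta$ on each $I\in\mathscr I$. In particular $\|g\|\ge sv_n$. Since $\ln(1/\alpha_n(\beta))\ge cL$, a fixed multiple of $g$ is allowed in the definition of $b_n$. □

In the next two lemmas the observation may have size $\theta n$ for a fixed $\theta>0$, and the constants may depend on $\theta$. The first lemma uses intersections of confidence intervals, a device of Goldenshluger and Nemirovski (1997).

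**LEMMA 3.** *For each $\varepsilon>0$ there are constants $A$ and $C_\varepsilon$, and for each $\beta$ an estimator $\tilde f$, with the following property. If $f\in\mathscr F(\beta,B)$, $u\ge1$ and $y=(f-\tilde f)/s$, then with probability at least $1-2e^{-u}$,*

$$\int|y|^p\,1\{|y|>A\}\,d\mu\le\varepsilon+C_\varepsilon V(u).$$

**PROOF.** Let $D\ge B$ be large. Call a dyadic interval $I$ of length $2^{-l}\ge h$ *bad* if $\sup_I|\hat f_l-f|>D|I|^\beta$. By (3.3),

$$P(I\text{ is bad})\le\exp(-\Lambda e(I)),$$

where $\Lambda$ is a positive constant times $D^2$. These events are independent for disjoint intervals.

At each $x$ put $J_{-1}=[-D,D]$ and $J_l=[\hat f_l(x)-D2^{-l\beta},\hat f_l(x)+D2^{-l\beta}]$ for $0\le l\le j(\beta)$. Let $\tilde f(x)$ be the midpoint of the last nonempty intersection $J_{-1}\cap\dots\cap J_l$. Put $A=2^{B+1}D$.

If $x$ lies in no bad interval, then $|y(x)|\le A$. If the largest bad interval containing $x$ is $I$, of length $2^{-l}$, then $f(x)$ and $\tilde f(x)$ both lie in $J_{l-1}$, so $|y(x)|\le A(|I|/h)^\beta$. The integral is thus at most $A^p\sum_{I\in\mathscr B}w(I)$, where $\mathscr B$ is the disjoint family of maximal bad intervals.

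Write $V=V(u)$. We may assume $\mu\ne0$, so that $V>0$. Summing over all intervals, level by level, gives

$$\sum_Iw(I)\exp(-(\Lambda-1)e(I))\le\zeta:=\sum_{i\ge0}2^{iBp}\exp(-(\Lambda-1)2^i).$$

We divide the intervals into three groups.

First consider those with $e(I)>u$. Their expected contribution to the sum over $\mathscr B$ is at most $e^{-u}\zeta$. It exceeds $\zeta$ with probability at most $e^{-u}$.

Next consider those with $e(I)\le u$ and $w(I)>2Ve(I)/u$. Any disjoint family of them has $\sum e(I)<u/2$. Otherwise it would contain a subfamily with $u/2\le\sum e(I)\le u$, and that subfamily would have $\sum w(I)>V$. Hence

$$\sum w(I)\le V\quad\text{for every disjoint family in this group}. \tag{4.2}$$

For the remaining intervals put $t=u/(2V)$, so that $tw(I)\le e(I)$. Let $X$ be their contribution. Expand $e^{tX}=\prod(1+(e^{tw(I)}-1))$. Each term involves a disjoint family of bad intervals, so independence gives

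$$Ee^{tX}\le\prod_I\big(1+tw(I)\exp(-(\Lambda-1)e(I))\big)\le e^{t\zeta}.$$

Thus $P(X>\zeta+2V)\le e^{-u}$.

The integral is at most $A^p(2\zeta+3V)$ with the required probability, and $A^p\zeta\to0$ as $D\to\infty$. □

The next lemma estimates the loss of an arbitrary function $a$. The idea of approximating a nonsmooth function by one of bounded spectrum, which can then be estimated without bias, comes from Lepski, Nemirovski and Spokoiny (1999).

**LEMMA 4.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, and for each $\beta$ there are statistics $S_\beta(a)\ge0$, $a\in L_p(\mu)$, with the following property. For each $a$, each $f\in\mathscr F(\beta,B)$ and each $u\ge1$, with probability at least $1-4e^{-u}$,*

$$\big|S_\beta(a)-\|f-a\|\big|\le\varepsilon\|f-a\|+s\big(\varepsilon+C_\varepsilon V(u)^{1/p}\big). \tag{4.3}$$

**PROOF.** Choose $C_1$ such that for all real $y$ and $z$,

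$$\big||y-z|^p-|z|^p\big|\le\varepsilon|y-z|^p+C_1|y|^p.$$

Split the observation into halves. From the first half obtain $\tilde f$ and $A$ by Lemma 3, with accuracy $\varepsilon/C_1$. Choose $A'>A$ with $C_1A^p\le\varepsilon(A'-A)^p$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one on $[-A,A]$ and to zero off $[-2A,2A]$. The functions

$$G_z(y)=(|y-z|^p-|z|^p)\,\chi(y)\,1\{|z|\le A'\}$$

satisfy

$$\big||y-z|^p-|z|^p-G_z(y)\big|\le2\varepsilon|y-z|^p+C_1|y|^p1\{|y|>A\}. \tag{4.4}$$

They are uniformly bounded and uniformly Lipschitz, and they have a common compact support. Convolution with a Fejér kernel therefore gives functions $G_z^*$ with $\|G_z^*-G_z\|_\infty\le\varepsilon$, whose Fourier transforms are uniformly bounded and have a common compact support.

Now put $y(x)=(f(x)-\tilde f(x))/s$ and $z(x)=(a(x)-\tilde f(x))/s$, and condition on the first half. From the second half compute

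$$U(x)=\big(\hat f_{j(\beta)+k}(x)-\tilde f(x)\big)/s.$$

This variable is normal. Its mean is within $C2^{-k\beta}$ of $y(x)$, and its variance $\tau^2(x)$ is known and bounded by a constant times $2^k$. Define

$$\Psi(x)=\frac1{2\pi}\int\widehat{G^*_{z(x)}}(\omega)\exp\big(i\omega U(x)+\tau^2(x)\omega^2/2\big)\,d\omega.$$

Then $\Psi(x)$ is real and $E\Psi(x)=G^*_{z(x)}(EU(x))$. For a large fixed $k$ we have

$$|E\Psi(x)-G_{z(x)}(y(x))|\le2\varepsilon,\qquad|\Psi(x)|\le\Gamma, \tag{4.5}$$

where $\Gamma$ does not depend on $n$, $a$ or $\mu$.

The integrals $\int_I\Psi\,d\mu$ over the cells are independent and bounded by $\Gamma\mu(I)$. Write $V=V(u)$. By (4.2) the cells with $\mu(I)>2V/u$ have total mass at most $V$. For the other cells $\sum\mu(I)^2\le2V/u$. By Hoeffding's inequality, with probability at least $1-2e^{-u}$,

$$\Big|\int(\Psi-E\Psi)\,d\mu\Big|\le2\Gamma V+2\Gamma\sqrt V\le\varepsilon+C_\varepsilon V. \tag{4.6}$$

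Let $T=\int(|z|^p+\Psi)\,d\mu$. Lemma 3 and (4.4)–(4.6) give, with probability at least $1-4e^{-u}$,

$$\big|s^pT-\|f-a\|^p\big|\le2\varepsilon\|f-a\|^p+s^p(4\varepsilon+C_\varepsilon V).$$

Set $S_\beta(a)=sT_+^{1/p}$. Use $|x^{1/p}-x'^{1/p}|\le|x-x'|^{1/p}$ and rename $\varepsilon$. □

We can now evaluate the detection radius.

**THEOREM 2.** *For $0<\beta<\beta^*$, $M>0$, each $\eta$ and all large $n$, uniformly in $\mu$,*

$$c\,s\,v_n\le\rho_n\le s(\eta+C_\eta v_n), \tag{4.7}$$

$$(1-\eta)b_n\le\rho_n\le(1+\eta)^2b_n+C_\eta s. \tag{4.8}$$

**PROOF.** The lower bounds follow from (3.2) and Lemma 2(c).

Apply Lemma 4 with $a=0$, $\varepsilon=\eta/4$ and $u=pL$, noting that $4n^{-p}\le\alpha_n(\beta)$ for large $n$. Reject when $S_\beta(0)>t:=s(\varepsilon+C_\varepsilon v_n)$. This test has the required level, and its power is at least $1/2$ when $\|f\|>4t$. This proves (4.7).

For (4.8), split off an observation $Y_0$ of size $n/\lambda^2$. From the rest compute $\hat f=\hat f_{j(\beta)}$. Choose $C_\eta$ so that the compact convex set

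$$\mathscr C=\{g\in\mathscr F:\|g-\hat f\|\le C_\eta s\}$$

contains $f$ with probability at least $3/4$ for each $f\in\mathscr F$. Let $g_0$ be its element of least $L_2$ norm, and accept if $\mathscr C$ is empty or $g_0=0$. Otherwise reject when

$$\frac{\sqrt n}{\lambda\|g_0\|_2}\int g_0\,dY_0>z:=\big(2\ln(1/\alpha_n(\beta))\big)^{1/2}.$$

The level is at most $\alpha_n(\beta)$.

Suppose $f\in\mathscr C$ and $\|f\|>\lambda^2b_n+2C_\eta s$. Then $\|g_0\|>\lambda^2b_n$, so $\sqrt n\|g_0\|_2>\lambda^2z$. By convexity $\int fg_0\ge\|g_0\|_2^2$, and the statistic has conditional mean greater than $\lambda z$. The power is thus at least $\frac34\Phi(\eta z)$, which exceeds $1/2$ for large $n$. □

## 5. Adaptation

Fix a smooth kernel $K$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta^*\rceil$. Put $C_0=1+\int|K'|$. Let $c_\beta=1$ if $\beta$ is not an integer and $c_\beta=C_0$ if it is.

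**THEOREM 3.** *Let $1\le p<\infty$ and let $\mu_n$ be arbitrary probability measures on $\mathbb T$. There are estimators $\delta_n$ such that*

$$R(\mathscr F^*,\delta_n)=(1+o(1))\,r_n(\beta^*,M^*) \tag{5.1}$$

*and, for every $0<\beta<\beta^*$ and every $M>0$,*

$$R(\mathscr F(\beta,M),\delta_n)\le(1+o(1))\max\{r_n(\beta,M),\ c_\beta\,\rho_n(\beta,M)\}. \tag{5.2}$$

**REMARK.** By Theorem 1, equality holds in (5.2) for noninteger $\beta$. Among estimators attaining the minimax rate over $\mathscr F^*$, the sequence $\delta_n$ is therefore asymptotically best on all these classes at once. It is built from nearly optimal procedures for known classes, and no claim is made about computation.

**PROOF.** We first construct an estimator which is accurate outside an event of small probability. That event is still too likely for the risk over smoother classes, so we then guard the estimator with tests, in a selection rule of the type introduced by Lepskii (1990). Write $m_n(\beta,M)$ for the maximum in (5.2).

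*Step 1. Reduction to a grid.* Fix $\eta$, and fix $B\ge\max(\beta^*,M^*)$ so large that $(3/2)^5C_0B^{1/2}\le B$. Let $\mathscr K_B$ consist of the pairs $(\beta,M)$ for which $1/B\le M\le B^{1/2}$, $0<\beta\le\beta^*-2/B$, and $\beta$ is either an integer or at distance at least $2/B$ from all integers.

We shall construct an estimator $\delta$ with $|\delta|\le B$ for which the upper bounds in (5.1) and (5.2) hold with $1+C\eta$ in place of $1+o(1)$. They will hold for large $n$, uniformly over $\mathscr K_B$ and $\mu$. The sets $\mathscr K_B$ increase to the whole parameter range, so a diagonal argument then proves the theorem.

Call $\mathscr F(\beta,M)$ a *grid class* if $\beta\in[1/B,\beta^*-1/B]$ is a multiple of $1/\lceil B(p+1)L/\eta\rceil$ and $M\in[1/B,B]$ is an integer power of $\lambda$. There are at most $C_\eta L$ grid classes.

Let $(\beta,M)\in\mathscr K_B$ and $f\in\mathscr F(\beta,M)$. Round $\beta$ up to a grid value $\beta'$. This leaves $m$ unchanged and leaves integers fixed. Put

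$$\bar f(x)=t^{-1}\int_0^tf(x+y)\,dy,\qquad t=n^{-B(p+1)}.$$

An increment of $\bar f^{(m)}$ over distance $d$ is at most $M\min(d^\gamma,d\,t^{\gamma-1})$. Hence $[\bar f]_{\beta'}\le Mt^{\beta-\beta'}\le\lambda^2M$. So $\bar f$ lies in a grid class $\mathscr F(\beta',M')$ with $M'\le\lambda^3M$, and $m_n(\beta',M')\le\lambda^3m_n(\beta,M)$ for large $n$ by (3.1).

Moreover $\|f-\bar f\|_\infty\le Mn^{-p-1}$. Since $\delta$ is bounded, its expected losses at $f$ and $\bar f$ differ by $O(n^{-p})=o(r_n^p)$. It therefore suffices to treat $\mathscr F^*$ and the grid classes with

$$M\le\lambda^3B^{1/2},\qquad\gamma\in[1/B,1-1/B]\cup\{1\}. \tag{5.3}$$

Split $Y$ into independent observations $Y_0,Y_1,Y_2$. Give $Y_0$ size $n/\lambda^2$ and divide the remainder equally.

*Step 2. A preliminary estimator.* For each grid class $\mathscr F$ choose a bounded estimator $\delta_{\mathscr F}$ of maximum risk at most $\lambda r_n$. With independent auxiliary noises, generate $\lceil L\exp(L^{2/3}/\eta)\rceil$ copies of

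$$\lambda^2\delta_{\mathscr F}\big((Y_0/\lambda)^{[\lambda]}\big).$$

Let $\mathscr A$ be the list of all these copies, over all grid classes.

Suppose $f\in\mathscr F=\mathscr F(\beta,M)$. The argument of $\delta_{\mathscr F}$ has size $n$ and drift $f/\lambda^2\in\mathscr F$. By Markov's inequality, each copy is within $\lambda^4r_n$ of $f$ with probability at least $1-\lambda^{-p}$. Apply (2.2) to the indicator of this event, with $\tau=\exp(-L^{2/3}/\eta)$. The copies are independent given $Y_0$, so

$$P_f\Big(\min_{a\in\mathscr A}\|a-f\|>\lambda^4r_n\Big)\le C_\eta e^{-L^{2/3}}+e^{-L}. \tag{5.4}$$

From $Y_1$ compute the statistics of Lemma 4 with $\varepsilon=\eta$, for every grid index $\beta'$. Put

$$t_{\beta'}=s_{\beta'}\big(\eta+C_\eta V(L^{3/4})^{1/p}\big),\qquad J_{\beta'}(a)=\{d\ge0:|S_{\beta'}(a)-d|\le\eta d+t_{\beta'}\},$$

where $V$ is computed for $\beta'$. Intersect the intervals $J_{\beta'}(a)$ in increasing order of $\beta'$, and let $d(a)$ be the left endpoint of the last nonempty intersection. Let $\hat a$ minimize $d(a)$ over $\mathscr A$.

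The classes are nested and $\ln|\mathscr A|=o(L^{3/4})$. By Lemma 4, outside an event of probability $e^{-L^{2/3}}$, we have $\|f-a\|\in J_{\beta'}(a)$ for all $a\in\mathscr A$ and all $\beta'\le\beta$. Then $d(a)$ and $\|f-a\|$ both lie in $J_\beta(a)$, and consequently

$$\|f-\hat a\|\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\min_{a\in\mathscr A}\|f-a\|+16t_\beta.$$

By Lemma 2 and (3.2), $t_\beta\le\eta s+o(\rho_n)$ and $t_\beta\le C_\eta L^{1/2}s$. Together with (3.4) and (5.4), this shows that outside an event of probability $C_\eta e^{-L^{2/3}}$,

$$\|\hat a-f\|\le(1+C\eta)m_n\qquad\text{and}\qquad\|\hat a-f\|\le C_\eta L^{1/2}s. \tag{5.5}$$

*Step 3. The tests and the final estimator.* Put $j^*=j(\beta^*)$, $\Delta=\lceil L^{1/2}\rceil$ and $\sigma_j=(2^j/n)^{1/2}$. For levels $j^*\le j\le j(1/B)$, let $g_j$ be the kernel estimator with kernel $K$ and bandwidth $2^{-j}$, based on $Y_2$. Let $\Omega$ be the event that

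$$\|(g_j-Eg_j)^{(k)}\|_\infty\le\tfrac12L\sigma_j2^{jk}\qquad\text{for all these }j\text{ and all }0\le k\le\beta^*+1.$$

Each of these stationary Gaussian processes has standard deviation at most $C_\eta\sigma_j2^{jk}$ and expected supremum at most $C_\eta L^{1/2}\sigma_j2^{jk}$. Gaussian concentration shows that $P(\Omega^c)$ is smaller than every power of $1/n$.

For a grid index $\beta$, call a cell *heavy* if its mass exceeds $L^{-2p-1}$, and *light* otherwise. Put $\ell=L^{2B}h_\beta$. Choose a smooth $\chi_\beta$ with values in $[0,1]$ which equals one on the heavy cells, vanishes at distance $\ell$ or more from them, and satisfies $\|\chi_\beta^{(k)}\|_\infty\le C\ell^{-k}$ for $k\le m+1$. Its support has Lebesgue measure at most $3L^{2p+1}\ell$.

Let $\|\cdot\|'$ be the norm for $\mu$ restricted to the light cells. Let $S'_\beta$ be the statistic of Lemma 4 for this measure, computed from $Y_1$ with $\varepsilon=\eta$. For this measure $V(L^2)\le1/L$, by Lemma 2(a). Hence, simultaneously for all $j$ and all grid $\beta$ with $f\in\mathscr F(\beta,B)$,

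$$\big|S'_\beta(g_j)-\|f-g_j\|'\big|\le\eta\|f-g_j\|'+2\eta s_\beta, \tag{5.6}$$

except on an event of probability smaller than every power of $1/n$.

For each grid class $\mathscr F=\mathscr F(\beta,M)$, the definition of $\rho_n$ and Lemma 1 provide a test $\varphi_{\mathscr F}$ with

$$E_0\varphi_{\mathscr F}\le\alpha_n(\beta)^{1+\eta/2},\qquad E_g\varphi_{\mathscr F}\ge1-n^{-c\eta^2}\quad\text{if }g\in\mathscr F,\ \|g\|\ge\lambda^2\rho_n. \tag{5.7}$$

We apply it to the localized residual

$$dX_{\beta,j}=\lambda^{-1}\chi_\beta\,(dY_0-g_j\,dx)+(1-\chi_\beta^2)^{1/2}n^{-1/2}\,dW'.$$

Given $Y_2$, this is an observation of size $n$ with drift $\chi_\beta(f-g_j)/\lambda$.

Level $j$ is *accepted* if the following three conditions hold:

(i) $\|g_i-g_j\|_\infty\le2L\sigma_i$ for every level $i\ge j$;

(ii) $S'_\beta(g_j)\le3\eta s_\beta$ for every grid index with $j(\beta)\ge j+\Delta$;

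(iii) $\varphi_{\mathscr F}(X_{\beta,j})=0$ for every grid class with $j(\beta)\ge j+\Delta$.

The finest level is always accepted. Let $\hat\jmath$ be the smallest accepted level.

If $\hat\jmath=j^*$, take an estimator based on $Y$ with maximum risk at most $\lambda r_n(\beta^*,M^*)$ over $\mathscr F^*$, and truncate it pointwise to the band $g_{j^*}\pm L\sigma_{j^*}$. If $\hat\jmath>j^*$, take $\hat a$ when $\|\hat a-g_{\hat\jmath}\|\le2^\Delta\sigma_{\hat\jmath}$, and take $g_{\hat\jmath}$ otherwise. Finally truncate to $[-B,B]$, which cannot increase the loss. The result is $\delta$.

*Step 4. False rejections.* Let $f$ belong to $\mathscr F^*$ or to a grid class. Denote the index of this class by $\beta_0$ and put $j_0=j(\beta_0)$. For $j\ge j_0$ the bias of $g_j$ is at most $C2^{-j\beta_0}\le C\sigma_j$. So on $\Omega$,

$$\|g_j-f\|_\infty\le L\sigma_j,\qquad j\ge j_0. \tag{5.8}$$

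With condition (i) and the definition of $\delta$, this gives the crude bound

$$\|\delta-f\|\le2^{\Delta+1}\sigma_{\max(\hat\jmath,\,j_0)}\qquad\text{on }\Omega. \tag{5.9}$$

Fix $j\ge j_0$ and work on $\Omega$. Condition (i) holds by (5.8). If $j(\beta)\ge j+\Delta$, then $f\in\mathscr F(\beta,B)$ and $L\sigma_j=o(s_\beta)$, so (5.6) implies (ii). For such $\beta$ we also have

$$n\|\chi_\beta(f-g_j)\|_2^2\le3L^{2p+2B+3}2^{-\Delta}\le1.$$

For a drift $g$ with $n\|g\|_2^2\le1$ and any $q>1$, Hölder's inequality gives $E_g\varphi\le e^{(q-1)/2}(E_0\varphi)^{1-1/q}$. Taking $q$ large, we see that each test in (iii) rejects with conditional probability at most $C_\eta\alpha_n(\beta)^{1+\eta/4}$. Here $\alpha_n(\beta)\le C(\sigma_{j^*}/\sigma_j)^p$ and $\alpha_n(\beta)\le n^{-c}$. Summing over the grid classes, for large $n$,

$$P_f(\Omega,\ j\text{ is not accepted})\le n^{-c\eta}(\sigma_{j^*}/\sigma_j)^p.$$

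If $\hat\jmath=j+1$, then $j$ is not accepted. By (5.9),

$$E_f\big(\|\delta-f\|^p;\ \Omega,\ \hat\jmath>j_0\big)\le CL\,2^{\Delta p}n^{-c\eta}\sigma_{j^*}^p=o(\sigma_{j^*}^p). \tag{5.10}$$

The loss is bounded, so $\Omega^c$ also contributes $o(\sigma_{j^*}^p)$.

If $f\in\mathscr F^*$, then $j_0=j^*$ and on $\Omega$ the band $g_{j^*}\pm L\sigma_{j^*}$ contains $f$. Truncation to this band does not increase the loss. Since $\sigma_{j^*}\asymp r_n(\beta^*,M^*)$, the required bound for $\mathscr F^*$ follows.

*Step 5. Residuals at coarse levels.* Now let $f$ belong to a grid class $\mathscr F(\beta,M)$ satisfying (5.3), and put $j_0=j(\beta)$. Fix $j\le j_0-\Delta$, and write $g=f-g_j$ and $H=2^{-j}$. We claim that if $\Omega$ occurs and (i) holds at level $j$, then

$$\|\chi_\beta g\|_\infty=o(1),\qquad[\chi_\beta g]_\beta\le c_\beta M+o(1). \tag{5.11}$$

This is what allows a test designed for the zero function to serve for every smooth function.

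By (i) and (5.8), $\|g\|_\infty\le3L\sigma_{j_0}\le CLh^\beta$, which gives the first assertion. Next,

$$(Eg_j)^{(m+1)}(x)=H^{-1}\int K'(y)\big(f^{(m)}(x-Hy)-f^{(m)}(x)\big)\,dy.$$

Also $L\sigma_j\le CL2^{-\Delta\beta}H^\beta=o(H^\beta)$. On $\Omega$ it follows that

$$\|g_j^{(m+1)}\|_\infty\le\big((C_0-1)M+o(1)\big)H^{\gamma-1}.$$

For $0<d\le\ell$ we therefore have

$$|g^{(m)}(x+d)-g^{(m)}(x)|\le d^\gamma\Big(M+\big((C_0-1)M+o(1)\big)(\ell/H)^{1-\gamma}\Big)\le d^\gamma(c_\beta M+o(1)). \tag{5.12}$$

The last step uses (5.3) and $\ell/H\le L^{2B}2^{-\Delta}\to0$. It is the only place where integer $\beta$ differs.

Apply Taylor's formula on intervals of length $h$, together with the equivalence of norms on polynomials of degree $m$. By (5.12) and the bound on $\|g\|_\infty$, this gives $\|g^{(k)}\|_\infty\le CLh^{\beta-k}$ for $k\le m$. Hence for all $d>0$ and $k\le m$,

$$|g^{(k)}(x+d)-g^{(k)}(x)|\le CLh^{m-k}d^\gamma.$$

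For $d>\ell$ the increment of $g^{(m)}$ is at most $CLh^\gamma\le CL(h/\ell)^\gamma d^\gamma$, and $L(h/\ell)^\gamma\le1/L$. Thus $[g]_\beta\le c_\beta M+o(1)$.

Finally, an increment of $\chi_\beta^{(k)}$ is at most $C\ell^{-k}(d/\ell)^\gamma$. Leibniz's rule gives $[\chi_\beta g]_\beta\le[g]_\beta+CL(h/\ell)^\gamma$, and (5.11) follows.

So $\chi_\beta g$ lies in a fixed grid class $\mathscr F(\beta,M')$ with $M'\le\lambda^2c_\beta M$. If $\|\chi_\beta g\|\ge\lambda^3\rho_n(\beta,M')$, then by (5.7) condition (iii) fails with probability at least $1-n^{-c\eta^2}$, given $Y_2$. Also (ii) and (5.6) imply $\|g\|'\le10\eta s$. We have $\|g\|\le\|\chi_\beta g\|+\|g\|'$, and there are at most $CL$ levels. Outside an event of probability $o(e^{-L^{2/3}})$, every accepted level $j\le j_0-\Delta$ therefore satisfies

$$\|f-g_j\|\le\lambda^5c_\beta\,\rho_n(\beta,M)+10\eta s\le(1+C\eta)m_n. \tag{5.13}$$

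*Step 6. The risk.* Suppose that $\Omega$, (5.5) and (5.13) hold, and that $\hat\jmath\le j_0$.

If $\hat\jmath>j_0-\Delta$, then $\hat\jmath>j^*$, because $j_0-j^*\ge cL$. Moreover

$$\|\hat a-g_{\hat\jmath}\|\le C_\eta L\sigma_{j_0}\le C_\eta L2^{\Delta/2}\sigma_{\hat\jmath}\le2^\Delta\sigma_{\hat\jmath}.$$

So $\hat a$ is chosen, and (5.5) applies.

If $\hat\jmath\le j_0-\Delta$, then both $\hat a$ and $g_{\hat\jmath}$ are within $(1+C\eta)m_n$ of $f$. Before the last truncation, $\delta$ is one of these two or is within $L\sigma_{j^*}=o(s)$ of $g_{\hat\jmath}$.

In both cases $\|\delta-f\|\le(1+C\eta)m_n$. By (5.9), the rest of the event $\Omega\cap\{\hat\jmath\le j_0\}$ contributes at most

$$C_\eta2^{\Delta p}e^{-L^{2/3}}s^p=o(s^p)$$

to the expected loss. The remaining events were bounded in Step 4. Since $m_n\ge cs$, the proof is complete. □

## 6. Applications

Theorems 1–3, with (3.4) and Lemma 2(c), give the following description.

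**COROLLARY.** *Let $\delta_n$ be the estimators of Theorem 3, and fix $0<\beta<\beta^*$ and $M>0$.*

(a) *The maximum risk of $\delta_n$ over $\mathscr F(\beta,M)$ has order $n^{-\kappa(\beta)}(1+v_n)$. No sequence satisfying (3.5) has smaller order.*

(b) *There is a constant $c>0$, not depending on $\mu_n$, such that this risk is $(1+o(1))r_n$ whenever $v_n\le c$ for large $n$.*

(c) *If $v_n\to\infty$ and $\beta$ is not an integer, this risk is $(1+o(1))b_n$.*

*A. Estimation at a point.* Let

$$A_\beta=\sup\Big\{g(0):\ g:\mathbb R\to\mathbb R,\ [g]_\beta\le1,\ \int g^2\le1\Big\}.$$

On any interval of length at least one, the two constraints bound $g$ and its first $m$ derivatives. Multiplication by a cutoff which varies on scale $T$ therefore increases $[g]_\beta$ by at most $o(1)$ as $T\to\infty$. In particular, compactly supported functions approach the supremum.

Now rescale, as in Donoho and Low (1992). Let $J$ be an arc centered at $x$, let $f\in\mathscr F(\beta,M)$, and suppose that $\mathcal E=\int_Jf^2$ satisfies $\mathcal E^{1/(2\beta+1)}=o(|J|)$. The same cutoff argument gives

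$$|f(x)|\le(1+o(1))A_\beta M^{1/(2\beta+1)}\mathcal E^{\kappa(\beta)}, \tag{6.1}$$

and rescaled compactly supported functions come arbitrarily close to equality.

If $\mu$ is a point mass, then $v_n\to\infty$ and (6.1) evaluates $b_n$. For every noninteger $\beta<\beta^*$ and every $M$, the best adaptive risk is thus asymptotic to

$$A_\beta M^{1/(2\beta+1)}\left[p\Big(\frac1{2\beta+1}-\frac1{2\beta^*+1}\Big)\frac{\ln n}n\right]^{\beta/(2\beta+1)}.$$

This has the form found by Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001). Here $\beta^*$ is arbitrary, and no properties of optimal kernels are needed.

*B. Diffuse measures.* Let $\mu$ be fixed, and suppose that

$$\sup_{|I|\le t}\mu(I)=o\big((\ln(1/t))^{-\max(1,p/2)}\big)\qquad\text{as }t\to0.$$

By Lemma 2(a), $v_n\to0$ uniformly for $\beta$ in compact subsets of $(0,\infty)$. Hence $\rho_n=o(r_n)$ uniformly on each $\mathscr K_B$. In the diagonal argument of Step 1 we may then let $\beta^*\to\infty$ as well. *One estimator is asymptotically minimax, with the exact constant, over every $\mathscr F(\beta,M)$, integer $\beta$ included.* The condition holds for Lebesgue measure and for the Cantor measure. So the phenomenon of Efromovich and Pinsker requires neither quadratic loss nor an absolutely continuous weight.

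*C. Shrinking intervals.* Let $p=2$ and let $\mu_n$ be uniform on an interval of length $N_nn^{-1/(2\beta+1)}$, as in Cai and Low (2005a). Then

$$v_n^2\asymp\min\{L^{2\kappa(\beta)},\ L/N_n\}.$$

The upper bound is Lemma 2(a). For the lower bound use a single dyadic interval with $e(I)\asymp L$ and largest mass. It follows that the exact minimax constant is retained as soon as $N_n\ge C\ln n$. If $N_n=o(\ln n)$ and $\beta$ is not an integer, the two point bound is exact.

*D. A case where two points do not suffice.* Let $p=2$ and let $\mu_n$ be uniform on $N=\lceil\varepsilon L\rceil$ equally spaced points. Put $a_0^2=\lim2\ln(1/\alpha_n(\beta))/N$. Apply (6.1) on disjoint arcs about the points and use Jensen's inequality. This gives

$$b_n\le(1+o(1))A_\beta M^{1/(2\beta+1)}(a_0^2/n)^{\kappa(\beta)}.$$

At each point place a nearly extremal, compactly supported bump of squared $L_2$ norm $a^2/n$, with independent random signs. The gaps are much longer than the bumps, so for large $n$ all these functions lie in $\mathscr F(\beta,M)$. Under the mixture, the log likelihood ratio against zero is a sum of $N$ i.i.d. terms. Their mean $k(a)$ is the Kullback–Leibler divergence of $\frac12N(a,1)+\frac12N(-a,1)$ from $N(0,1)$.

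Strict convexity gives $k(a)<a^2/2$. We can therefore choose $a>a_0$ and $k'$ with $k(a)<k'<a_0^2/2$. By the law of large numbers, a test of level $\alpha_n(\beta)$ has average power at most $\alpha_n(\beta)e^{Nk'}+o(1)$, which tends to zero. Hence

$$\liminf_{n\to\infty}\rho_n/b_n\ge(a/a_0)^{2\kappa(\beta)}>1.$$

If $\varepsilon$ is small, then $a_0$ is large, and (3.4) gives $\rho_n\ge2r_n$ for large $n$. In this example the adaptive risk exceeds both the minimax risk and the two point bound by a factor bounded away from one. The detection radius in (1.1) cannot in general be replaced by $b_n$.
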